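# Concealing Unequal Turning Radii Can Change the Winner of the Homicidal Chauffeur Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Homicidal Chauffeur game a pursuer with bounded curvature chases a slower, agile evader, and Isaacs' critical capture radius decides who wins. We ask whether hiding one's capabilities can change the winner when the opponent expects to be deceived. The pursuer's top speed, left and right turning radii, and capture radius are private. Its lowest speed is 1, and the evader's top speed is $\mu\le 3/5$. First, for every finite set of pursuer types, we give a necessary and sufficient geometric test for a distant evader to escape all of them. Second, if the two turning radii are known to be equal, secrecy never changes the winner from a distant start, even when the evader's speed is also private. Third, without this symmetry a distant evader can keep the fraction $\frac89(1-\mu^2)$ of its full information miss distance against all pursuers at once, but no fraction above $8/9$. Finally, take an atomless prior on a compact arc of pursuers that share a top speed and a critical capture radius. A distant, informed evader escapes every one of them, whereas an uninformed evader is captured with probability one.

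**Index Terms:** Pursuit-evasion games, deception, incomplete information, games of kind.

## I. Introduction

In the Homicidal Chauffeur game (HCG), a car with turning radius $a$ tries to come within distance $l$ of a slower pedestrian who can turn instantly [1]–[3]. For a speed ratio $\gamma$ in the classical range, Isaacs found that the car wins from every state if $l>a\,g(\gamma)$, where
$$g(\gamma)=\sqrt{1-\gamma^2}+\gamma\arcsin\gamma-1 .$$
Below this threshold the two barriers meet in front of the car, and a distant pedestrian escapes forever. This solution assumes that both players know all the parameters. We study what remains of it when they do not.

Differential games with private payoffs have a general theory [4]. Private capabilities are different, because using a capability reveals it. Shishika, Von Moll, Maity and Dorothy [5] introduced information-limiting strategies, which use only the actions common to all types. They showed that, from certain states, two attackers can force a turret into a dilemma. Wu et al. [6] carried this to a reach-avoid game with two attackers. Milzman and Maity [7] studied concealment followed by revelation in linear-quadratic games, including two types with different preferred axes of motion.

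Our starting point is the work of Mahapatra, Jha, Dorothy and Bopardikar [8] on deception in the HCG. Their pursuer treats the largest speed observed so far as the evader's true bound. They identify a region where moving slowly is useless, and give a numerical example in which it delays capture. Patra, Jha and Hota [9] later gave a pursuit law that does not need the evader's speed, provided this speed is below a ceiling and the capture radius exceeds the turning radius. These works leave open whether concealment can change *who wins* the HCG against an opponent that is not tied to an estimator.

We answer this question for evader speeds $\mu\le3/5$, in units of the pursuer's lowest speed. The car may have different left and right turning radii, as in [10]. The guarantees for the evader below hold from initial distance at least 1, which is the largest turning radius allowed.

1. For any finite set of pursuer types, an explicit recursion on barrier tips decides whether one evasion strategy escapes them all (Theorem 2). For two types it gives the exact value.
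2. If the car is known to be symmetric, Isaacs' threshold stays valid when all parameters on both sides are private (Theorem 3).
3. Against all cars at once, the best fraction of the full information miss distance that the evader can guarantee lies between $\frac89(1-\mu^2)$ and $\frac89$ (Theorem 4).
4. At the critical capture radius, an atomless prior on the turning radii turns certain escape into almost sure capture. At distance $\varepsilon$ below that radius, a prior with bounded density leaves escape probability $O(\varepsilon)$ (Theorem 5).

The barriers we use are Isaacs' involutes [1]. The running-maximum estimator and the comparison of barriers for different parameters follow [8]. The idea of forcing a dilemma with shared actions comes from [5].

## II. Preliminaries: Full Information Game with Two Turning Radii

### A. Problem Formulation

Place the pursuer $P$ at the origin, heading along the positive $y$-axis. Angles are measured clockwise from this axis, and $e(\psi)=(\sin\psi,\cos\psi)$. The evader $E$ is at $\mathbf x=(x,y)=\rho\,e(\beta)$, where $\rho$ is the range and $\beta$ the bearing. The pursuer chooses its speed $s$ and curvature $u$, and the evader chooses its velocity $v$:
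$$\dot x=-suy+v_1,\qquad \dot y=s(ux-1)+v_2,\qquad |v|\le\mu. \tag{1}$$
For every angle $\psi$, this gives
$$e(\psi)\cdot\dot{\mathbf x}=-s\,[\cos\psi+u\rho\sin(\psi-\beta)]+v\cdot e(\psi). \tag{2}$$

**Definition 1 (Car and type).** A *car* is a triple $c=(w,a,b)$ with $w\ge1$ and $a,b\in(0,1]$. Its admissible controls are $s\in[1,w]$ and $u\in[-1/b,1/a]$, so $a$ and $b$ are its right and left turning radii. We write $c'\succeq c$ if $w'\ge w$, $a'\le a$ and $b'\le b$. A *type* is a car together with a capture radius $l>0$. It captures $E$ if $\rho<l$ at some time.

The pursuer of [8] is the car $(1,1,1)$. We take the capture disc to be open.

**Assumption 1.** $0<\mu\le3/5$.

**Assumption 2.** Both players observe the state. The control of $P$ is piecewise constant, with finitely many switches in bounded time. It may switch at moments determined by the past motion, such as arrival at a closed set. A pure strategy of $E$ is any nonanticipative map from the controls of $P$ to measurable velocities. In particular, $E$ sees the current control.

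A pair of strategies determines a unique play, built from one switch to the next. Both assumptions hold throughout the paper.

### B. Barriers in Pursuer Relative Coordinates

Fix a car, and put $\gamma=\mu/w$ and $\phi=\arccos\gamma>\pi/4$. Define
$$G(\psi)=\int_\phi^\psi(\gamma-\cos t)\,dt,\qquad \psi^*=\arccos\frac{\gamma(a-b)}{a+b},\qquad \chi^*=\pi-\psi^*,$$
$$d=aG'(\psi^*)=bG'(\chi^*)=\frac{2\gamma ab}{a+b}.$$

**Definition 2 (Critical radius).** The *critical radius* $l^*=l^*(c)$ is given by
$$2l^*=\min_{\phi\le\psi\le\pi-\phi}\,[aG(\psi)+bG(\pi-\psi)]=(a+b)\Big[g(\gamma)-g\Big(\gamma\,\frac{a-b}{a+b}\Big)\Big]. \tag{3}$$

By convexity the minimum is attained at $\psi^*$, and evaluation there gives the closed form. For $a=b$ it is Isaacs' threshold.

On $[\phi,\pi-\phi]$ we have $\sin\phi\le G''\le1$, so
$$\tfrac12G'^2\le G\le \frac{G'^2}{2\sin\phi}. \tag{4}$$
Combining (4) with $G'(\psi^*)+G'(\chi^*)=2\gamma$, and testing the endpoints in (3), we obtain
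$$\gamma d\le2l^*\le\frac{\gamma d}{\sin\phi},\qquad 2l^*\le2\min(a,b)\,\gamma\arcsin\gamma<\min(a,b)\sin\phi. \tag{5}$$
The last inequality uses Assumption 1.

We need the two cones
$$\mathcal C=\{\rho>0,\ |\beta|\le\phi\},\qquad \mathcal N=\{\rho>0,\ |\beta|\le\arcsin\mu\}.$$
For every car, $\mathcal N$ lies in the interior of $\mathcal C$. In $\mathcal N$, all controls give $\dot\rho\le\mu-\cos\beta\le-1/5$.

The right and left barriers are level curves of
$$A(\mathbf x)=\min_{\phi\le\psi\le\psi^*}[\mathbf x\cdot e(\psi)+aG(\psi)],\qquad B(\mathbf x)=\min_{\phi\le\chi\le\chi^*}[\mathbf x\cdot e(-\chi)+bG(\chi)]. \tag{6}$$
We write $A_c,B_c$ when the car matters. Every statement about $A$ has a mirror image for $B$.

**Lemma 1.** Properties (a)–(c) hold in the interior of $\mathcal C$.

(a) The minimizers $\psi(\mathbf x),\chi(\mathbf x)$ in (6) are unique, exceed $\phi$, and depend continuously on $\mathbf x$ and the car. Also $\nabla A=e(\psi(\mathbf x))$ and $\nabla B=e(-\chi(\mathbf x))$. The function
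$$\kappa(\psi)=\cos\psi+(\rho/a)\sin(\psi-\beta)-\gamma$$
has exactly one zero $\omega$ in $(\beta,\beta+\pi)$. It is positive on $[\beta,\omega)$, and $\psi(\mathbf x)=\min(\omega,\psi^*)$.

(b) At fixed range, $A$ is strictly increasing and $B$ strictly decreasing in $\beta$.

(c) Put $h=\rho\sin(\psi^*-\beta)$. If $h\ge d$, the minimizers are $\psi^*,\chi^*$ and $A+B=2l^*$. If $h<d$, both minimizers are smaller and $A+B<2l^*$. If $h\le d$, then $\kappa(\psi(\mathbf x))=0$.

(d) On the edge $\beta=\phi$ we have $A\ge\min(\rho,a\sin\phi)$, and $A=\rho$ if $\rho\le a\sin\phi$.

(e) Everywhere $A\le\rho$. If $\rho>0$ and $-\pi/2\le\beta\le-\phi$, then $A<0$. Points of $\mathcal C$ with $A,B>0$ lie in the interior of $\mathcal N$.

*Proof.* The first bracket in (6) has derivative $-a\kappa(\psi)$. The function $\kappa$ is a sinusoid minus a constant. It is positive on $[\beta,\phi]$ and negative at $\beta+\pi>\psi^*$. This proves (a), with the gradients given by the envelope theorem. Part (b) follows from $\partial_\beta A=\rho\sin(\psi(\mathbf x)-\beta)>0$.

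For (c), note that $\kappa(\psi^*)=(h-d)/a$, while the mirror function equals $(h-d)/b$ at $\chi^*$. The two brackets at $\psi^*$ and $\chi^*$ add up to $2l^*$, because $e(-\chi^*)=-e(\psi^*)$.

For (d), write $\psi=\phi+t$, where $0\le t<\pi/2$. Since $G(\phi+t)=\gamma(t-\sin t)+(1-\cos t)\sin\phi$, the bracket is at least $\rho\cos t+(1-\cos t)\,a\sin\phi$. At $t=0$ it equals $\rho$.

Part (e) follows from $A\le\mathbf x\cdot e(\phi)$ and $B\le\mathbf x\cdot e(-\phi)$. ∎

**Definition 3 (Flanks).** For $R,L\in(0,2l^*)$, the *right flank* of level $R$ is $\{A=R\}\cap\mathcal C$. The *left flank* of level $L$ is $\{B=L\}\cap\mathcal C$.

By Lemma 1 and (5), the right flank starts at $R\,e(\phi)$ and has exactly one point at each larger range, interior to $\mathcal C$. Its outward unit tangent is $e(\psi-\pi/2)$. The derivative of $B$ along it is therefore $\sin(\psi+\chi)$, which is positive while $h<d$ and zero otherwise. All distant points of $\mathcal C$ have $h\ge d$. Hence *along the right flank, $B$ increases strictly from a negative value to $2l^*-R$, and then stays constant.*

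**Definition 4 (Tip and zone).** A pair $R,L>0$ is *closed* if $R+L\le2l^*$. Its *tip* $Q$ is the common point of the two flanks nearest to the origin. Its *zone* is the open set
$$\begin{aligned}K_c(R,L)={}&\{\mathbf x\in\mathcal C: A<R,\ B<L\}\ \cup\ \{\rho<\min(R,L)\}\\ &\cup\ \{\phi<\beta<\pi/2,\ \rho<R\}\ \cup\ \{-\pi/2<\beta<-\phi,\ \rho<L\}.\end{aligned}$$

The monotonicity just noted and Lemma 1(b) show that $Q$ exists and that the zone lies in $\{\rho<|Q|\}$. Also $h\le d$ on both flanks up to and including $Q$. With $\psi,\chi$ the minimizers at $Q$, Lemma 1(c) gives
$$\begin{aligned}Q&=(R-aG(\psi))\,e(\psi)+aG'(\psi)\,e(\psi-\pi/2)\\&=(L-bG(\chi))\,e(-\chi)+bG'(\chi)\,e(\pi/2-\chi).\end{aligned} \tag{7}$$
Thus $|Q|^2\le(2l^*)^2+d^2\le d^2/\sin^2\phi\le9/16$. We call a state *distant* if $\rho\ge1$. A distant state lies outside every zone.

### C. The Capture Condition

**Theorem 1.** Suppose both players know $\mu$ and the type $(c,l)$. If $l>l^*(c)$, then $P$ captures from every state. If $l\le l^*(c)$, then $P$ captures from $K_c(l,l)$ and $E$ escapes from every other state.

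So $l^*(c)$ is the miss distance that a distant, informed evader can guarantee. For $a=b$ this is classical. The proof uses three lemmas that we will also need later.

**Lemma 2.** Let $P$ hold a constant control that is admissible for $c$. From any state outside a zone $K_c(R,L)$, the evader can stay outside it forever.

*Proof.* We use the viability theorem [11] in the following form. Let $f$ be affine and consider $\dot{\mathbf x}=f(\mathbf x)+v$ with $|v|\le\mu$. Suppose that at each boundary point of a closed set some available velocity lies in the contingent cone of the set. Then from each point of the set some solution stays in it forever.

We check the right half of the boundary of the zone. At a flank point interior to $\mathcal C$, including the tip, take $v=\mu e(\psi(\mathbf x))$. By (2) and $\kappa(\psi(\mathbf x))=0$, we get $\dot A\ge\mu-s\gamma\ge0$.

At the other boundary points $\beta\ge\phi$. There take $v=\mu e(\beta)$, so that
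$$\dot\rho=\mu-s\cos\beta\ge0,\qquad \rho\dot\beta=s(\sin\beta-u\rho).$$
The first inequality handles the circular arcs. At $R\,e(\phi)$, and at boundary points on the positive $x$-axis, (5) also gives $\dot\beta>0$. The velocity is therefore contingent to the complement of the zone there too. ∎

**Lemma 3.** Let $\mathcal D$ be a compact subset of the interior of $\mathcal C$. From a state in $\mathcal D$ with $A<R$ and $B<L$, the pursuer can maintain both inequalities until the state leaves $\mathcal D$. Meanwhile the range decreases at a uniform rate.

*Proof.* We use extremal aiming [12]. Choose $n$ so large that
$$\Phi=\exp(n(A-R))+\exp(n(B-L))$$
is initially less than 1. Since $\psi+\chi\le\pi$, the gradient of $\Phi$ is a nonnegative multiple of $e(\zeta)$ for some $\zeta\in[-\chi,\psi]$. If $\zeta\ge\beta$, the control $(w,1/a)$ gives $e(\zeta)\cdot\dot{\mathbf x}\le-w\kappa(\zeta)\le0$ for every $v$. Otherwise $(w,-1/b)$ does the same.

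Let $P$ make this choice at equally spaced times. On $\mathcal D$, the bound $\dot\rho\le\mu-w\cos\beta$ is uniformly negative, so the time spent in $\mathcal D$ is bounded. By uniform continuity, the possible increase of $\Phi$ tends to zero with the sampling period. A short enough period keeps $\Phi<1$. ∎

**Lemma 4.** Let $R,L\in(0,2l^*)$ and $R+L>2l^*$. From any state, $P$ can reach in bounded time a distant state in $\mathcal N$ with $0<A<R$ and $0<B<L$.

*Proof.* Choose $R_0\in(2l^*-L,R)$. All sufficiently remote points of the right flank of level $R_0$ have the required properties. Let $P$ drive straight at speed $w$, for at least one time unit and until the range is very large. Then let it use $(w,1/a)$. For the next $4\pi a/w$ time units the range stays large, and the bearing decreases at a rate close to $w/a$. The state therefore meets that flank. ∎

*Proof of Theorem 1.* Escape follows from Lemma 2, restarted at each switch, because $K_c(l,l)$ contains the capture disc.

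For capture we may assume $l<2l^*$. Suppose $\mathbf x_0\in\mathcal C$ has $\rho\ge l$ and $A,B<l$. Choose $l'<l''<l$ with $A,B<l'$ at $\mathbf x_0$. By Lemma 1(d) and (5), the compact set
$$\mathcal D=\{\mathbf x\in\mathcal C: A,B\le l',\ l''\le\rho\le|\mathbf x_0|\}$$
misses the edges of $\mathcal C$. By Lemma 3, $P$ forces the state to leave $\mathcal D$ through $\rho=l''$, which is capture. This covers $K_c(l,l)$ when $l\le l^*$. When $l>l^*$, apply Lemma 4 first, with $R=L=l$. ∎

## III. Geometric Analysis with Variation in the Pursuer's Parameters

### A. Nesting of Zones

Whether the zone of a stronger car fits inside that of a weaker car can be checked at a single point.

**Lemma 5.** Let $c'\succeq c$, and let $K'=K_{c'}(R',L')$ have tip $Q'$. Then $A_c(Q')\ge R'$ and $B_c(Q')\ge L'$. If $(R,L)$ is closed for $c$, with $A_c(Q')\le R$ and $B_c(Q')\le L$, then $K'\subset K_c(R,L)$.

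*Proof.* Unprimed symbols refer to $c$ and primed symbols to $c'$. On the half-plane $y>0$ define
$$\bar A=\begin{cases}\min(A,\ a\sin\phi),&\beta\le\phi,\\ \min(\rho,\ a\sin\phi),&\beta\ge\phi.\end{cases}$$
By Lemma 1, $\bar A$ is continuous. It is negative for $\beta\le-\phi$ and nondecreasing in $\beta$ elsewhere. Define $\bar B$ by mirror symmetry. In this half-plane, $K_c(R,L)=\{\bar A<R,\ \bar B<L\}$.

Follow the right flank of $K'$ from its start to $Q'$. The range increases along it. Where the flank is interior to $\mathcal C$, the inequality $\kappa'\ge\kappa$ on $[\beta,\beta+\pi]$ gives $\psi'=\omega'\ge\omega\ge\psi$. So the derivative of $A$ along the flank is $\sin(\psi'-\psi)\ge0$. It follows that $\bar A$ is nondecreasing along the whole arc. Its initial value is $R'$, because (5) gives $R'<2a\gamma\arcsin\gamma<a\sin\phi$. Therefore $R'\le\bar A\le A(Q')$ on the arc, which proves the first claim.

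Now assume $A(Q')\le R$ and $B(Q')\le L$. A point of $K'$ with $y>0$ either has $\rho<R'$ or lies to the left of that arc at the same range. In both cases $\bar A\le R$. The inequality is strict, since $K'$ is open and $\bar A$ has no local maximum at the level $R<a\sin\phi$. Likewise $\bar B<L$. The rest of $K'$ lies in the disc of radius $\min(R',L')\le\min(R,L)$. ∎

### B. Forcing a Dilemma

**Definition 5 (Spine).** A *spine* is a curve in $\mathcal N$ whose bearing is a continuous function of the range $\rho\in(0,\rho_1]$. Its *end* is its point at range $\rho_1$.

For $l\le l^*(c)$, let $Q$ be the tip of $K_c(l,l)$ and put
$$\Sigma(c,l)=\{\mathbf x\in\mathcal C: A=B,\ \rho\le|Q|\}.$$
This is a spine with end $Q$, and its other points lie in $K_c(l,l)$. Indeed, $A-B$ increases strictly with $\beta$ and changes sign across $\mathcal C$, so the set is a continuous graph. One of the angles $\psi-\beta$ and $\chi+\beta$ is at most $\pi/2$, so the common value of $A$ and $B$ is positive and the graph lies in $\mathcal N$. For $\rho<l$ this value is below $l$. The same holds for $l\le\rho<|Q|$, because the graph passes to the left of the right flank, where $A=l>B$.

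**Lemma 6.** Fix a car. Let $\Sigma_1,\Sigma_2$ be spines with ends $Q_1,Q_2$ at which $A$ and $B$ are positive. Put $R=A(Q_1)$ and $L=B(Q_2)$. Extend $\Sigma_1$ outward along the right flank of level $R$, and $\Sigma_2$ along the left flank of level $L$. The extended curves $\Gamma_1,\Gamma_2$ lie in $\mathcal N$.

Suppose that the initial bearing lies strictly between those of $\Gamma_1$ and $\Gamma_2$ at the initial range, in either order. Let $\rho_*>0$, and suppose that $A<R$ and $B<L$ hold for as long as the state stays in $\mathcal N\cap\{\rho\ge\rho_*\}$. Then, within time $5\rho(0)$ and without leaving $\mathcal N$, the state reaches $\Sigma_1\setminus\{Q_1\}$, $\Sigma_2\setminus\{Q_2\}$ or $\{\rho\le\rho_*\}$.

*Proof.* Since $A+B\le2l^*$, both levels are below $2l^*$, so the flanks exist. The function $B$ does not decrease along the right flank, nor does $A$ along the left flank. Both extensions therefore have $A,B>0$ and lie in $\mathcal N$.

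While the state is between the curves, $\dot\rho\le-1/5$. It can leave that region only by meeting a curve. The strict inequalities exclude the flank parts, including $Q_1$ and $Q_2$. ∎

By Lemma 3, $P$ can maintain these strict inequalities whenever they hold initially.

## IV. Asymmetric Information Game with a Deceptive Pursuer

**Assumption 3.** The pursuer knows its type. The evader knows only a set $\Theta$ that contains it, and possibly a prior on $\Theta$. The evader may choose its pure strategy at random, independently of the type, provided that capture is a measurable event. Except in Theorem 3, both players know $\mu$.

No estimator is imposed on $E$. We say that $E$ *escapes* $\Theta$ if one strategy avoids capture against every admissible control of every type in $\Theta$.

**Remark 1 (Shrinking zones).** Suppose $E$ selects a zone at time zero and at each switch of $P$. Suppose the current control is always admissible for the car of the current zone, and each zone contains the next. If $E$ starts outside the first zone, then by Lemma 2 it can stay outside the current zone forever. All our evasion strategies have this form.

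### A. An Exact Test for Escape

Let $\Theta$ be finite. For nonempty $S\subset\Theta$, let $c_S=(\min w,\max a,\max b)$, with the extrema taken over $S$. This car has exactly the controls shared by all types in $S$.

**Definition 6 (Tip recursion).** For a single type, put $R_S=L_S=l$. For a larger set $S$ whose nonempty proper subsets are all closed, put
$$R_S=\max_{\emptyset\ne S'\subsetneq S}A_{c_S}(Q_{S'}),\qquad L_S=\max_{\emptyset\ne S'\subsetneq S}B_{c_S}(Q_{S'}). \tag{8}$$
These numbers are positive by Lemma 5. In either case, $S$ is *closed* if $R_S+L_S\le2l^*(c_S)$. Then $K_S=K_{c_S}(R_S,L_S)$, and $Q_S$ is its tip.

**Theorem 2.** Let $\Theta$ be finite.

(i) If every nonempty subset is closed, then $E$ escapes $\Theta$ from every state outside $K_\Theta$, and so from every distant state.

(ii) Otherwise, from every initial state, the types have pure strategies such that each pure strategy of $E$ is captured by at least one type. For a prior $(p_\theta)$, every randomized strategy of $E$ is then captured with probability at least $\min_\theta p_\theta$.

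*Proof.* (i) Lemma 5 and (8) give $K_{S'}\subset K_S$ whenever $S'\subset S$. Let $S(t)$ be the set of types for which all controls so far, including the current one, are admissible. The zones $K_{S(t)}$ satisfy Remark 1 and contain the capture disc of the true type.

(ii) Call a state *$S$-winning* if $P$ has a plan from it with the following property. Against each pure strategy of $E$, there is a type in $S$ whose capture disc is entered and for which all controls used until then are admissible. If $S'\subset S$, every $S'$-winning state is $S$-winning. So is any state from which the car $c_S$ can force an $S$-winning state.

We claim that each closed $S$ has a spine with end $Q_S$ whose other points are $S$-winning and lie in $K_S$. For a single type, take $\Sigma(c,l)$ and use Theorem 1.

For a larger closed set, choose $S_1,S_2$ attaining the two maxima in (8). Apply Lemma 6 to their spines, with the car $c_S$ and with $\rho_*$ below every capture radius. The two spines lie in the closure of $K_S$. Hence $\Gamma_1$ and $\Gamma_2$ both pass through $Q_S$, and up to that range both satisfy $A\le R_S$ and $B\le L_S$.

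Define the new spine by averaging the bearings of $\Gamma_1$ and $\Gamma_2$ for $0<\rho\le|Q_S|$. Consider its point at a range $\rho<|Q_S|$.

- If the two bearings differ, Lemma 1(b) gives $A<R_S$ and $B<L_S$ there. The point lies in $K_S$, and it is $S$-winning by Lemmas 3 and 6.
- If they agree, the point cannot lie on both flanks, since $Q_S$ is their nearest common point. So it is a point of one of the two earlier spines, other than its end.

This proves the claim.

Now take a set $S$ at which the recursion fails. If it is a single type, use Theorem 1. Otherwise $R_S+L_S>2l^*(c_S)$. Form $\Gamma_1,\Gamma_2$ as above. By Lemma 4, the car $c_S$ reaches a distant state with $A<R_S$ and $B<L_S$. Such a state lies strictly between the curves. Lemmas 3 and 6 now show that every initial state is $S$-winning.

Let each type follow this plan for as long as it is admissible for that type. Against a given pure strategy of $E$, at least one type follows it through to capture. Against a randomized strategy, the capture probabilities of the types therefore sum to at least one. ∎

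**Corollary 1.** Let $\Theta$ consist of two types with probabilities $p$ and $1-p$, each with $l\le l^*(c)$. From a distant state, the game whose payoff is the probability of capture has a saddle point. Its value is $0$ if $\Theta$ is closed, and $\min(p,1-p)$ otherwise.

*Proof.* By Theorem 1, $E$ can escape the more likely type. The remaining bounds are Theorem 2. ∎

### B. Equal Turning Radii

In Isaacs' original model, each player can reach the threshold without knowing the other's parameters.

**Theorem 3.** (i) From a distant state, $E$ has one strategy that keeps $\rho\ge a\,g(\mu/w)$ against every symmetric car $(w,a,a)$.

(ii) Each type, symmetric or not, has one strategy that captures from every state every evader whose speed bound $\mu\le3/5$ gives $l>l^*(c)$.

Hence, if the car is known to be symmetric and the start is distant, making $\mu,w,a,l$ private does not change the winner.

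*Proof.* (i) Give each symmetric car the zone $K_c(l^*(c),l^*(c))$, whose tip is on the $y$-axis. Let $c'\succeq c$ be symmetric, and let $Q'$ be the tip for $c'$. Symmetry and Lemma 1(c) give $A_c(Q')=B_c(Q')\le l^*(c)$. By Lemma 5, the zones shrink as the car becomes stronger.

Let $E$ use the zone of the weakest symmetric car consistent with the controls seen so far. This zone contains the zone of the true car, and Remark 1 applies.

(ii) The capture strategy of Theorem 1 for a speed $\mu'$ also works against slower evaders. It succeeds within a time bound known at its start. Let $P$ list the rational $\mu'\in(0,3/5]$ for which $l>l^*$ and try their strategies in turn, allotting each its time bound. If an attempt breaks down early, $P$ drives straight until that time is up. By continuity of (3), the list contains some $\mu'\ge\mu$, and that attempt succeeds. ∎

In particular, the concealment of speed studied in [8] cannot save an evader for which $l>l^*$ from a pursuer that anticipates it.

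### C. The Price of Not Knowing the Car

**Theorem 4.** (i) From a distant state, $E$ has one strategy that keeps
$$\rho\ge\tfrac89(1-\mu^2)\,l^*(c)$$
against every car $c$.

(ii) Let $\lambda\in(8/9,1]$. For every sufficiently large $w$, there is a finite set of types with top speed $w$ and a common capture radius $l$ such that $l\le\lambda\,l^*(c)$ for each of them, yet case (ii) of Theorem 2 holds.

Thus the best fraction of $l^*$ that $E$ can guarantee against all cars is at most $8/9$, and tends to $8/9$ as $\mu\to0$.

We first estimate the position of a tip. Put $\sigma=\sqrt{1-\mu^2}\in[4/5,1)$ and $\Lambda(c)=\frac49\sigma\gamma d$. Since $\sin\phi\ge\sigma$, (5) gives
$$\tfrac89\sigma^2\,l^*\le\Lambda<l^*. \tag{9}$$

**Lemma 7.** At the tip of $K_c(\Lambda,\Lambda)$, both $aG'(\psi)$ and $bG'(\chi)$ are less than $\frac23\sigma d$.

*Proof.* Write $aG'(\psi)=\xi d$ and $bG'(\chi)=\eta d$. By mirror symmetry we may assume $0<\eta\le\xi<1$. Put $p=b/(a+b)$, $q=1-p$ and $\delta=(\pi-\psi-\chi)/2$. Resolving (7) along $e((\psi-\chi)/2)$ and its normal gives
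$$(\xi-\eta)d=(aG(\psi)-bG(\chi))\tan\delta,\qquad 2\Lambda=aG(\psi)+bG(\chi)+(\xi+\eta)d\tan\delta. \tag{10}$$
We have $G'(\psi)=2\gamma p\xi$, $G'(\chi)=2\gamma q\eta$, and $\tan\delta=(\cos\psi+\cos\chi)/(\sin\psi+\sin\chi)$. Together with (4), this shows that each of the ratios
$$\frac{aG(\psi)}{\gamma d\,p\xi^2},\qquad \frac{bG(\chi)}{\gamma d\,q\eta^2},\qquad \frac{\tan\delta}{\gamma(1-p\xi-q\eta)}$$
lies in $[1,1/\sigma]$.

The first equation of (10) now gives $\xi-\eta\le(\mu/\sigma)^2\xi^2(1-\eta)$. The second gives
$$\tfrac89\sigma\ge p\xi^2+q\eta^2+(\xi+\eta)(1-p\xi-q\eta)=1-(1-\xi)(1-\eta).$$
Eliminating $\eta$, we get
$$\frac{(1-\xi)^2}{1-(\mu/\sigma)^2\xi^2}\ge1-\tfrac89\sigma .$$
The left side is decreasing on $[0,1]$, because $\mu<\sigma$. At $\xi=\frac23\sigma$ the inequality fails, since
$$\big(1-\tfrac89\sigma\big)\big(1-\tfrac49\mu^2\big)-\big(1-\tfrac23\sigma\big)^2=\tfrac4{81}(1-\sigma)(8\sigma^2+8\sigma-9)>0 .$$
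Hence $\eta\le\xi<\frac23\sigma$. ∎

*Proof of Theorem 4(i).* We show that $K_c(\Lambda(c),\Lambda(c))$ grows with each of $a$, $b$ and $\gamma$. The minimizers at its tip are interior. With that point held fixed, the envelope theorem, (4) and Lemma 7 give
$$\partial_aA=G(\psi)<\tfrac89\sigma\gamma^2p^2=\partial_a\Lambda,\qquad \partial_bA=0<\partial_b\Lambda,$$
$$\partial_\gamma A=a(\psi-\phi)\le aG'(\psi)/\sigma<\tfrac23d<\tfrac89\sigma d=\partial_\gamma\Lambda .$$
The mirror inequalities hold for $B$. After a small increase of one parameter, the old tip therefore has $A,B\le\Lambda$ for the new car. By Lemma 5, the new zone contains the old one.

The tip is the unique solution of $A=B=\Lambda$ in $\mathcal C$, so it varies continuously with the car. The permitted step is thus uniform on compact parameter intervals, and finitely many steps give nesting for all $c'\succeq c$.

Let $E$ use the zone of the weakest car consistent with the controls seen so far. Remark 1 and (9) give the bound. ∎

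*Proof of Theorem 4(ii).* Put $m_0=1-\sqrt{1-\lambda}>2/3$ and $\Omega=m_0(3m_0-2)>0$. Choose $M\in(0,1)$ with $\frac\Omega2\log(1/M)>1$. Then choose an integer $n$ so large that $\eta=(1-M)/n$ satisfies $\eta/(2M)\le\Omega/10$. Consider the $2n+1$ types
$$\frac1a=1+\nu,\qquad \frac1b=1-\nu,\qquad l=\frac{\lambda\gamma^2}{2},\qquad \nu\in\{-n\eta,\dots,n\eta\}.$$
All have $d=\gamma$, so $l\le\lambda l^*$ by (5). The recursion is homogeneous in lengths. We compute with these radii, and afterwards multiply all lengths by $M$ to obtain $a,b\le1$.

Suppose that every subset is closed along a sequence $\gamma\to0$. Write $\mathbf x=(\gamma^2z,\gamma\tau)$. For a subset $S$, let $\nu_S$ be the midpoint of its extreme values of $\nu$, and put $M_S=1-\frac12(\max\nu-\min\nu)$.

Substitute $\cos\psi=\gamma\xi$ in (6). By (4), the bracket divided by $\gamma^2$ tends to $z+\tau\xi+a(1-\xi)^2/2$, uniformly for bounded $(z,\tau)$. For $0\le\tau\le1/M_S$, minimization gives
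$$\gamma^{-2}A_{c_S}\to\big(z-\tfrac12\nu_S\tau^2\big)+\tau-\tfrac12M_S\tau^2,\qquad \gamma^{-2}B_{c_S}\to-\big(z-\tfrac12\nu_S\tau^2\big)+\tau-\tfrac12M_S\tau^2. \tag{11}$$

By (7) the scaled tips are bounded, and their limit points have $0\le\tau\le1/M_S$. Pass to a subsequence along which they all converge. The limits obey the recursion (8) with the functions (11). This determines them uniquely, since $2\tau-M_S\tau^2$ is strictly increasing on that interval.

The limiting recursion is invariant under $(\nu,z)\mapsto(-\nu,-z)$ and under the shifts $(\nu,z)\mapsto(\nu+t,\ z+t\tau^2/2)$. So a block $S$ of $k+1$ consecutive types has limiting tip $(\nu_S\tau_k^2/2,\ \tau_k)$, where $\tau_k$ depends only on $k$. Put $M_k=1-k\eta/2$ and $m_k=M_k\tau_k\in[0,1]$. This agrees with the definition of $m_0$, because $2\tau_0-\tau_0^2=\lambda$.

A block of $k+2$ types contains two blocks of $k+1$ types, whose midpoints are displaced by $\pm\eta/2$. Use the upper block in $R_S$ and the lower block in $L_S$, and add. This gives
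$$2\tau_{k+1}-M_{k+1}\tau_{k+1}^2\ \ge\ 2\tau_k-M_{k+1}\tau_k^2+\tfrac12\eta\tau_k^2. \tag{12}$$
Let $f(m)=2m-m^2$ and $\epsilon_k=M_k/M_{k+1}-1\le\Omega/10$. Multiplying (12) by $M_{k+1}$ yields
$$f(m_{k+1})\ge\frac{2m_k}{1+\epsilon_k}-\frac{(1-\epsilon_k)m_k^2}{(1+\epsilon_k)^2}\ge f(m_k)+\epsilon_km_k(3m_k-2)-5\epsilon_k^2 .$$
Here we used $(1-\epsilon)/(1+\epsilon)^2\le1-3\epsilon+5\epsilon^2$. By induction, $m_k\ge m_0$ and $f(m_{k+1})\ge f(m_k)+\frac\Omega2\epsilon_k$. Therefore
$$f(m_{2n})\ge\frac\Omega2\sum_{k<2n}\log(1+\epsilon_k)=\frac\Omega2\log\frac1M>1 .$$
This is impossible, since $f\le1$. So the recursion fails for every sufficiently small $\gamma=\mu/w$. ∎

**Example 1.** Take two equally likely mirror-image cars with turning radii in the ratio $3:4$, and let $l=\frac{35}{36}l^*$. In the notation above, $\nu=\pm\frac17$, $\eta=\frac27$, $M_1=\frac67$ and $\tau_0=\frac56$. The right side of (12) is $\frac{295}{252}$, while the left side is at most $1/M_1=\frac{294}{252}$. By Corollary 1, for all small speed ratios, secrecy raises the probability of capturing a distant evader from $0$ to exactly $1/2$.

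### D. Almost Sure Capture

A pursuer that does not strike keeps its secret, so it can pose a new dilemma. Repetition makes the reversal complete.

Fix $w$ and $l_0>0$. By (3), $2\partial_al^*=G(\psi^*)$ and $2\partial_bl^*=G(\chi^*)$. The cars with $l^*=l_0$ therefore form a smooth curve $b=b(a)$ with
$$b'(a)=-G(\psi^*)/G(\chi^*)<0. \tag{13}$$
Let $J$ be a compact interval of values of $a$ on this curve, and write $c_a=(w,a,b(a))$.

**Theorem 5.** There is a constant $C=C(\mu,w,l_0,J)$ with the following property. Let $0\le\varepsilon<l_0$, and give every car $c_a$, $a\in J$, the capture radius $l=l_0-\varepsilon$. From every initial state, these types have pure strategies such that, against each pure strategy of $E$, the types that fail to capture are covered by at most $C$ closed intervals of length at most $C\varepsilon$.

Consequently, against every randomized strategy of $E$:

(i) if $\varepsilon=0$ and the prior on $J$ is atomless, capture has probability one;

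(ii) if the prior has a density bounded by $F$, escape has probability at most $C^2F\varepsilon$.

By Theorem 1, a distant evader that is told the type always escapes. Part (ii) shows that the reversal is not an artifact of the open capture disc.

*Proof.* Consider an interval $I=[a_-,a_+]\subset J$ of small length $\Delta>0$. All its types can imitate the car $c=(w,a_+,b(a_-))$. Put $D=\Delta\,G(\psi^*)$, with $\psi^*$ evaluated at $c_{a_-}$, and let $l'=l_0-D/30$. For $a\in I$, let $\Sigma_a=\Sigma(c_a,l')$, with end $Q_a$. All error terms below are uniform over $I$ and $a$ as $\Delta\to0$.

*Step 1: the tips are spread out.* We have $2l^*(c)=2l_0+D+o(\Delta)$.

Let $\psi$ be the minimizer that defines $A_c(Q_a)$. Then $\psi=\psi^*+o(1)$. Indeed, along any convergent subsequence, $c$ and $c_a$ have a common limit on the curve, and $Q_a$ tends to a point of $\mathcal N$ where $A=B=l_0=l^*$. Lemma 1(a) and (c) then identify the limit of $\psi$.

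At the tip $Q_a$, the minimizer for $c_a$ is the zero $\omega$ of Lemma 1. It therefore minimizes the bracket in (6) over all of $[\phi,\pi-\phi]$. Hence
$$A_c(Q_a)=Q_a\cdot e(\psi)+a_+G(\psi)\ \ge\ l'+(a_+-a)\,G(\psi).$$
For $a$ in the lower third of $I$, this gives $A_c(Q_a)\ge l_0+\frac{19}{30}D-o(\Delta)$. The mirror argument and (13) give the same bound for $B_c(Q_a)$ in the upper third.

Set $R=l_0+\frac35D$. There is thus a $\Delta_0>0$ such that, for $\Delta\le\Delta_0$, we have $l'>0$, $l^*(c)<R<2l^*(c)$, and
$$A_c(Q_a)>R\ \text{ in the lower third},\qquad B_c(Q_a)>R\ \text{ in the upper third}. \tag{14}$$

*Step 2: one round removes a third of the interval.* Suppose also that $\Delta>C_1\varepsilon$, where $C_1=30/\min_JG(\psi^*)$. Then $l'<l$, so each $\Sigma_a$ lies in $K_{c_a}(l,l)$.

All types in $I$ follow one plan, which uses only the controls of $c$. By Lemma 4 they reach a distant state with $A_c,B_c<R$. By Lemma 3 they maintain these inequalities until the state reaches the boundary of $\mathcal N$ or the range $l/2$. Type $a$ leaves the plan as soon as the state meets $\Sigma_a$. It then uses its full steering and captures, by Theorem 1.

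Fix a pure strategy of $E$, and consider the path produced by the common plan. If it reaches the range $l/2$, all types capture. Otherwise take any $a_1$ in the lower third and any $a_2$ in the upper third. By Lemma 5 and (14), Lemma 6 applies to $\Sigma_{a_1}$ and $\Sigma_{a_2}$, so the path meets one of them.

It follows that the path meets every spine of the lower third or every spine of the upper third. The types still following the plan thus lie in a closed interval of length $2\Delta/3$, which is determined by the observed path.

*Step 3: repetition.* Divide $J$ into finitely many intervals of length at most $\Delta_0$, and assign each type to one that contains it. Within each interval, repeat Step 2 on the surviving interval until its length is at most $C_1\varepsilon$. Each round lasts at least one time unit, so switches do not accumulate. If $\varepsilon=0$, the rounds never stop and the surviving intervals shrink to a point.

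This proves the covering statement. Parts (i) and (ii) follow by integrating over the prior and then over the random choice of $E$. ∎

## V. Conclusion and Future Directions

For evader speeds up to $3/5$ of the pursuer's lowest speed, we determined exactly when a distant evader can escape a finite set of possible chauffeurs. If the car is known to turn equally well in both directions, secrecy on either side leaves the winner unchanged. Otherwise the pursuer can use shared controls to force the evader onto a curve from which one of its possible types wins. For slow evaders this is worth up to one ninth of the critical capture radius, asymptotically. At the critical radius it can turn certain escape into almost sure capture.

Several questions remain open. These include the exact fraction in Theorem 4 at a fixed positive $\mu$, the exact capture probability for general priors on three or more types, and the range $\mu>3/5$.
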